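# Exact stabilization of ℓ₀ dictionaries for fixed, block and growing sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse codes over a redundant dictionary can have arbitrarily large coefficients, and guarantees for dictionary learning commonly impose a bound on them. We show that a bound can always be met, with no approximation error, at a controlled cost in dictionary size and sparsity. For fixed $k$ and $\delta>0$, and any $m$ subspaces of dimension at most $r$, there are $Lm^{1+\delta}$ unit atoms over which every $\boldsymbol y$ in a sum of $k$ of the subspaces has an exact $L$-sparse code of $\ell_1$ norm at most $L\|\boldsymbol y\|$. Here $L$ is quasi-polynomial in $r\log m$ and independent of conditioning.

For arbitrary $s$-sparse codes over $m$ atoms, this gives $m^{1+\delta+o(1)}$ atoms when $s$ is fixed. For every fixed $\varepsilon>0$, it gives $m^{\varepsilon s}$ atoms for all large $s$, with $L$ quasi-polynomial in $s\log m$. The construction is existential. It nevertheless yields an efficient learning method whose expected error comes within an additive tolerance of the global optimum, using extra atoms and nonzeros.

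## 1. Introduction

Given signals $\boldsymbol Y=[\boldsymbol y_1,\dots,\boldsymbol y_p]\in\mathbb R^{n\times p}$, dictionary learning looks for $m$ unit atoms $\boldsymbol D=[\boldsymbol d_1,\dots,\boldsymbol d_m]$ and codes $\boldsymbol C=[\boldsymbol c_1,\dots,\boldsymbol c_p]$ that solve

$$\inf_{\boldsymbol D,\boldsymbol C}\ \|\boldsymbol Y-\boldsymbol{DC}\|_F^2\quad\text{subject to }\|\boldsymbol c_i\|_0\le s\ \text{ for all }i. \tag{1}$$

Bao, Ji, Quan and Shen [5] gave a proximal method for the penalized form of this problem and proved that its whole sequence of iterates converges to a critical point. They first added the constraint

$$\|\boldsymbol c_i\|_\infty\le M, \tag{2}$$

observing that redundant dictionaries can produce very large coefficients. They regard (2) as harmless once $M$ is large enough.

### 1.1. Motivation

No value of $M$ is large enough for all dictionaries. Over the atoms $(1,0)$ and $(\cos\theta,\sin\theta)$, the unit signal $(0,1)$ needs a coefficient $1/\sin\theta$. One extra atom repairs this example. However, a dictionary has $\binom ms$ supports, and each may produce a different direction by cancellation.

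Two repairs always work. A basis for every support costs about $m^s$ atoms, and a basis for the whole span gives up sparsity. The question behind (2) is whether anything much cheaper always works. Equivalently, how much of the expressive power of the $\ell_0$ model comes from cancellation between huge terms?

### 1.2. Main contributions

We construct dictionaries in which codes are simultaneously exact, $L$-sparse, and of $\ell_1$ norm at most $L\|\boldsymbol y\|$. The results hold in every norm and need no incoherence, randomness or bound on the original coefficients. In the table, $k,\delta,\varepsilon$ are fixed, and the constants depend on the fixed quantities.

| Original codes | New atoms | $L$ |
|---|---|---|
| $s$-sparse, any $s\ge s_0(\varepsilon)$ | $m^{\varepsilon s}$ | $\exp\big(O((\log(s\log m))^{\lceil4/\varepsilon\rceil})\big)$ |
| $k$ out of $m$ blocks of dimension $r$ | $Lm^{1+\delta}$ | $O(r^{O(1)}m^\delta)$ |
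| $s$-sparse, $s$ fixed | $Lm^{1+\delta}$ | $\exp\big(O((\log\log m)^s)\big)$ |

The first row has $L=m^{o(1)}$ for sparsity up to $\exp((\log m)^{o(1)})$. The second covers polynomially growing sparsity when the supports are structured. Because the codes are exact, the results also cover limits of sparse factorizations whose coefficients diverge. In addition, they remove the coefficient bound from worst-case bicriteria dictionary learning.

We do not obtain polynomially many atoms for growing unstructured sparsity, or a bound $L$ independent of $m$.

## 2. Related work

**Dictionary learning.** K-SVD [1] is the standard heuristic for (1). The analysis in [5], based on [8], concerns critical points. Recovery results such as [4] assume incoherent atoms and random codes. For arbitrary data, Bhaskara and Tai [7] reach additive error $\varepsilon\|\boldsymbol Y\|_F^2$ with $O(ms^2\Lambda^3/\varepsilon^5)$ atoms and sparsity $O(s^2\Lambda^2/\varepsilon^4)$, provided that $\|\boldsymbol c_i\|_2^2\le\Lambda\|\boldsymbol y_i\|_2^2$. Without a coefficient bound, even factorization with prescribed supports can fail to have a minimizer [14].

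**Changing the dictionary.** The closest work is by Kelner, Koehler, Meka and Rohatgi [13], who ask how many atoms are needed to correlate with all sparse vectors of an arbitrary design. They obtain $O(m^{s-1/2})$ atoms with $\ell_1$ bound $O(s^{3/2}\log m)$, and smaller dictionaries under spectral assumptions. Our coefficient bound is larger than theirs, but the exponent $s-1/2$ becomes $1+\delta+o(1)$ for fixed $s$, and $\varepsilon s$ for large $s$. Graph spanners [2] and the localization of electrical flows [15] are analogous statements for differences of two atoms.

**Borrowed techniques.** Lemma 3.1 is an expander decomposition for several partitions at once. Its use is modelled on the link between small-set expansion and eigenvalue counts [3], and on logarithmic Sobolev mixing [11]. Lemma 3.2 adapts the coherence-reducing reweighting of Cohen et al. [9]. It also uses alternating projections [12] and the idea, from many-body scattering [16], of isolating the terms that involve every subsystem. The learning method combines relaxed greedy approximation [6] with adaptive sampling [10]. Residuals also serve as atoms in [7].

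## 3. Construction and analysis

### 3.1. Problem formulation

Logarithms are natural and $[k]=\{1,\dots,k\}$. Until Section 5, $\|\cdot\|$ is an arbitrary norm on $\mathbb R^n$. For a matrix $B$, $\|B\|_{\infty\to\infty}$ is its largest absolute row sum.

**Definition.** A dictionary $\boldsymbol D'$ with unit atoms *$L$-stabilizes* a set $\mathcal S\subset\mathbb R^n$ if every $\boldsymbol y\in\mathcal S$ can be written as

$$\boldsymbol y=\boldsymbol D'\boldsymbol z,\qquad\|\boldsymbol z\|_0\le L,\qquad\|\boldsymbol z\|_1\le L\|\boldsymbol y\|.$$

Let $W_1,\dots,W_m$ be subspaces of dimension at most $r$, and let $\mathcal S_k$ be the union of all sums $W_{i_1}+\dots+W_{i_k}$. The subspaces may overlap. Ordinary sparsity is the case $r=1$, $k=s$.

Choose spanning vectors $\boldsymbol d_{i,1},\dots,\boldsymbol d_{i,r}$ of $W_i$, each of norm at most one. We first treat a finite family

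$$\boldsymbol y_e=\sum_{j=1}^k\sum_{\tau=1}^r c_{j,\tau}(e)\,\boldsymbol d_{i_j(e),\tau},\qquad\|\boldsymbol y_e\|\le1,\qquad e\in E, \tag{3}$$

where $1\le|E|\le N$ and $N\ge3$. The coefficients are arbitrary real numbers.

**Setting of parameters.** Fix $\eta\in(0,1]$ and an integer $\ell\ge1$. Put

$$\kappa=2^{k+2}/\eta,\qquad\Gamma=k(4k\kappa)^k,\qquad\sigma=3+\log(1+\log_2N),$$

$$h=2\ell+1,\qquad f=kr+1,\qquad R=\exp\big(2\Gamma e^{-\ell/\Gamma}\log N+3\Gamma^2\sigma\big),$$

$$u_0=1,\qquad u_1=2^{k+3}frR^2,\qquad u_t=u_{t-1}^{13kh}\quad(2\le t\le k). \tag{4}$$

### 3.2. Construction of the atoms

**Step 1: splitting.** Let $\mathcal P_j^0$ be the partition of $E$ by the value of $i_j(e)$. It has at most $m$ classes. We write $\mathcal P(e)$ for the class of $e$ in a partition $\mathcal P$.

Given refinements $\mathcal P_j$ of $\mathcal P_j^0$ and $J\subseteq[k]$, let $\mathcal P_J$ be the finest common coarsening of the $\mathcal P_j$ with $j\in J$. The partition $\mathcal P_\emptyset$ consists of singletons. Let $A_J$ be the matrix that averages over each class of $\mathcal P_J$. A *$J$-full word* is a product $A_{I_1}\cdots A_{I_q}$, of any length, with $I_1\cup\dots\cup I_q=J$.

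**Lemma 3.1.** *The refinements can be chosen so that:*

*(a) all but at most $|E|/4$ elements satisfy $|\mathcal P_j(e)|\ge N^{-\eta}|\mathcal P_j^0(e)|$ for every $j$;*

*(b) for every nonempty $J$, every product of $h$ $J$-full words is entrywise at most $RA_J$.*

**Proof.** See Appendix A.

**Step 2: reweighting.** Let $X=E\times(\{0\}\cup([k]\times[r]))$, so that $f$ coordinates lie above each $e$. Lift the partitions to $X$, keeping their names. Each averaging matrix is tensored with the averaging matrix on $f$ points, so Lemma 3.1(b) remains true.

Let $\omega\in[0,1]^E$. For $j\in[k]$, $U\in\mathcal P_j$ (viewed as a subset of $E$) and $\tau\in[r]$, define $v_{j,U,\tau}\in\mathbb R^X$ by

$$v_{j,U,\tau}(e,0)=\omega_ec_{j,\tau}(e),\qquad v_{j,U,\tau}(e,(j,\tau))=1\qquad(e\in U),$$

with all other entries zero. The auxiliary coordinates make these vectors linearly independent for every $\omega$.

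Let $S_J$ be the span of the vectors with $j\in J$. Let $P_J$ be the orthogonal projector onto $S_J$, and let $Q_J=\mathrm{Id}-P_J$. For $J=\{a_1<\dots<a_t\}$, put

$$T_J=Q_{J\setminus a_1}\cdots Q_{J\setminus a_t}\,Q_{J\setminus a_t}\cdots Q_{J\setminus a_1},\qquad F_J=T_J^{2h}-Q_J. \tag{5}$$

These matrices are continuous in $\omega$ and block diagonal over $\mathcal P_J$. The matrix $T_J$ is a positive semidefinite contraction that is the identity on $S_J^\perp$. Hence $0\preceq F_J\preceq P_J$. Also $F_{\{j\}}=P_{\{j\}}$.

The large eigenvalues of $F_J$ belong to directions in $S_J$ that are nearly orthogonal to every $S_{J\setminus a}$. These are the directions created by cancellation. The next lemma says that each class has few of them, and that they are evenly spread.

**Lemma 3.2.** *There is $\omega\in[0,1]^E$, equal to $1$ on all but at most $|E|/4$ elements, such that for all $J$ with $|J|=t\ge1$, all classes $B\subseteq X$ of $\mathcal P_J$ and all $x\in B$,*

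$$F_J(x,x)\le\frac{u_t}{2|B|},\qquad\operatorname{tr}(F_J|_B)\le\frac{u_t}{2^{k+3}f},\qquad\|Q_J\|_{\infty\to\infty}\le u_t. \tag{6}$$

**Proof.** See Appendix B.

**Step 3: extracting atoms.** Each large eigenvalue gives one atom.

**Proposition 3.3.** *There are at most $u_kmN^\eta$ unit atoms over which at least half of the signals (3) have exact codes with at most $u_k$ nonzeros and $\ell_1$ norm at most $u_k^5$.*

**Proof.** Take the partitions and weights from the two lemmas. Let $\Pi_J$ be the spectral projector of $F_J$ for $[1/2,1]$. Since $\Pi_J\preceq2F_J$, on each class $B$ of $\mathcal P_J$ we have

$$\operatorname{rank}(\Pi_J|_B)\le u_k/2^k,\qquad\Pi_J(x,x)\le u_k/|B|. \tag{7}$$

We claim that there are matrices $G_{I,J}$ with

$$P_J=\sum_{\emptyset\ne I\subseteq J}\Pi_IG_{I,J},\qquad\sum_I\|G_{I,J}\|_{\infty\to\infty}\le u_{|J|}^3. \tag{8}$$

For singletons, $P_J=\Pi_J$. Let $|J|=t\ge2$. Define $g(\lambda)=\lambda/(1-\lambda)$ for $\lambda<1/2$, and $g(\lambda)=-1$ otherwise. Checking on $S_J^\perp$ and on eigenvectors of $F_J$ in $S_J$ gives

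$$P_J=\Pi_J+(\mathrm{Id}-T_J^{2h})(\mathrm{Id}+g(F_J)).$$

Since $|g(\lambda)|\le2\lambda$, Cauchy–Schwarz bounds the $(x,x')$ entry of $g(F_J)$ in absolute value by $2\sqrt{F_J(x,x)F_J(x',x')}$. This matrix is block diagonal, so $\|g(F_J)\|_{\infty\to\infty}\le u_t$.

Write $T_J^{2h}=Q^{(1)}\cdots Q^{(4th)}$, where each factor is some $Q_{J\setminus a}$. Then

$$\mathrm{Id}-T_J^{2h}=\sum_i(\mathrm{Id}-Q^{(i)})\,Q^{(i+1)}\cdots Q^{(4th)}.$$

Therefore $P_J=\Pi_J+\sum_{a\in J}P_{J\setminus a}G_a$, with

$$\sum_a\|G_a\|_{\infty\to\infty}\le4kh\,u_{t-1}^{4kh}(1+u_t)\le u_t^2/2.$$

Substituting (8) for each $J\setminus a$ proves the claim, because $1+u_t^2u_{t-1}^3/2\le u_t^3$.

Now define $\boldsymbol w:X\to\mathbb R^n$ by

$$\boldsymbol w(x)=\sum_{j,U,\tau}v_{j,U,\tau}(x)\,\boldsymbol d_{i_j(U),\tau}.$$

Then $\boldsymbol w(e,0)=\omega_e\boldsymbol y_e$, and every other value is one of the $\boldsymbol d_{i,\tau}$. Thus $\|\boldsymbol w(x)\|\le1$ everywhere. Each coordinate of $\boldsymbol w$ lies in $S_{[k]}$, so (8) gives

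$$\boldsymbol w=\sum_I\Pi_I\boldsymbol w_I,\qquad\boldsymbol w_I=G_{I,[k]}\boldsymbol w,\qquad\sum_I\max_x\|\boldsymbol w_I(x)\|\le u_k^3.$$

On each class $B$ of $\mathcal P_I$, choose an orthonormal basis $\{\varphi\}$ of the range of $\Pi_I|_B$. Put $\boldsymbol a_\varphi=\sum_{x\in B}\varphi(x)\boldsymbol w_I(x)$. For $x\in B$, Cauchy–Schwarz and (7) give

$$(\Pi_I\boldsymbol w_I)(x)=\sum_\varphi\varphi(x)\boldsymbol a_\varphi,\qquad|\varphi(x)|\,\|\boldsymbol a_\varphi\|\le\sqrt{u_k}\,\max_{x'}\|\boldsymbol w_I(x')\|.$$

Take the normalized nonzero $\boldsymbol a_\varphi$ as atoms. Every $\boldsymbol w(x)$ then has a code with at most $u_k$ nonzeros and $\ell_1$ norm at most $u_k^5$.

Call $e$ good if $\omega_e=1$ and $e$ satisfies Lemma 3.1(a). At least half of $E$ is good. At most $mN^\eta$ classes of any $\mathcal P_j$ contain a good element, and the same follows for each $\mathcal P_I$ with $I\neq\emptyset$. By (7), these classes contribute at most $u_kmN^\eta$ atoms in total. ∎

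## 4. Exact stabilization

**Theorem 4.1 [Block sparsity].** *For every $k\ge1$ and $\delta\in(0,1]$ there is $\alpha=\alpha(k,\delta)$ with the following property. Let $W_1,\dots,W_m$, with $m\ge3$, be subspaces of dimension at most $r$ in $\mathbb R^n$, equipped with any norm. Then $\mathcal S_k$ is $L$-stabilized by at most $Lm^{1+\delta}$ atoms, where*

$$L=\min\Big\{(r\log m)^{\alpha(\log\log m)^{k-1}},\ \alpha r^\alpha m^\delta\Big\}.$$

**Proof.** Every finite-dimensional normed space has an Auerbach basis, that is, a basis of unit vectors in which each coordinate of $\boldsymbol y$ is at most $\|\boldsymbol y\|$ in absolute value. A unit basis of maximal determinant is one, by Cramer's rule. If $r>m$, an Auerbach basis of $\sum_iW_i$ has at most $r^2$ elements and suffices. So assume $r\le m$.

Choose an Auerbach basis for each sum of $k$ subspaces. Together these form a family (3) of size at most $krm^k\le N:=m^{3k}$. Set $\eta=\delta/(3k)$ and apply Proposition 3.3 repeatedly to the signals not yet represented. After at most $1+\log_2N$ rounds, all are represented.

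This uses at most $(1+\log_2N)u_km^{1+\delta}$ atoms. Expanding $\boldsymbol y\in\mathcal S_k$ in its Auerbach basis gives a code with at most $kru_k$ nonzeros and $\ell_1$ norm at most $kru_k^5\|\boldsymbol y\|$. Since $kr$ and $1+\log_2N$ are at most $u_k$, any $L\ge u_k^6$ works.

By (4), for some $\alpha'=\alpha'(k,\delta)$ and every $\ell\ge1$,

$$\log u_k^6\le\alpha'\ell^{k-1}\big(\log r+\log\log m+e^{-\ell/\Gamma}\log m\big).$$

The choice $\ell=\lceil\Gamma\log\log N\rceil$ gives the first bound. A constant $\ell$ with $\alpha'\ell^{k-1}e^{-\ell/\Gamma}\le\delta/2$ gives the second. ∎

**Theorem 4.2 [Arbitrary supports].** *For every $k\ge1$ and $\delta\in(0,1]$ there is $\alpha=\alpha(k,\delta)$ with the following property. For every dictionary of $m\ge3$ atoms and every $1\le s\le m$, the set of $s$-sparse signals is $L$-stabilized by at most $Lm^{(1+\delta)\lceil s/k\rceil}$ atoms, where*

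$$L=\exp\big(\alpha(\log(s\log m))^k\big).$$

**Proof.** Let $r=\lceil s/k\rceil$ and take the spans of all $m^r$ tuples of $r$ atoms. Every $s$-sparse signal lies in a sum of $k$ of them. Apply the first bound of Theorem 4.1 with $m^r$ in place of $m$. ∎

**Remark.** Taking $k=s$ gives the last row of the table in Section 1.2. For the first row, take $k=\lceil4/\varepsilon\rceil$ and $\delta=1/2$. When $s\ge s_0(\varepsilon)$, both $L$ and $m^{(1+\delta)\lceil s/k\rceil}$ are at most $m^{\varepsilon s/2}$.

In general norms, the two losses cannot both be polylogarithmic, even for $s=3$.

**Proposition 4.3.** *There is $c>0$ such that, for all large $m$, some norm on $\mathbb R^m$ has the following property. If $m'$ atoms $L$-stabilize the $3$-sparse vectors, then $Lm'/m\ge\exp(c\sqrt{\log m})$.*

**Proof.** See Appendix C.

## 5. Applications

The norm is now Euclidean. Let $L$ and the number of atoms $m'$ be the bounds in Theorem 4.2. The results of Section 5.1 also hold for the block model, with the bounds in Theorem 4.1.

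### 5.1. Dictionary learning

**Corollary 5.1.** *Every limit $\boldsymbol Z$ of products $\boldsymbol{DC}$ that are feasible in (1) factors exactly as $\boldsymbol D'\boldsymbol C'$, with $m'$ unit atoms and columns satisfying $\|\boldsymbol c_i'\|_0\le L$ and $\|\boldsymbol c_i'\|_1\le L\|\boldsymbol z_i\|$.*

*Moreover, consider the model with $m'$ atoms, sparsity $L$ and constraint (2) with $M=L\max_i\|\boldsymbol y_i\|$. Its minimum is attained and is at most the infimum in (1).*

**Proof.** Apply Theorem 4.2 to each product. The new factors are bounded, so a subsequence converges, and the stated constraints pass to the limit.

For the second claim, first replace each $\boldsymbol{Dc}_i$ by the projection of $\boldsymbol y_i$ onto the span of the atoms it uses. This does not increase the error and ensures $\|\boldsymbol{Dc}_i\|\le\|\boldsymbol y_i\|$. Then apply Theorem 4.2. The bounded model has a compact feasible set. ∎

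The following method benefits from the stabilized dictionary without computing it.

> **Algorithm 1** Dictionary learning by residual sampling
>
> **Input:** signals $\boldsymbol Y$ and the integer $m'$.
>
> Start with no atoms and zero codes. For $t=1,2,\dots$:
>
> 1. Multiply all codes by $1-1/t$ and set $\boldsymbol\rho_i=\boldsymbol y_i-\boldsymbol{Dc}_i$. If all $\boldsymbol\rho_i$ vanish, skip steps 2 and 3.
> 2. Draw $m'$ indices independently, with probabilities proportional to $\|\boldsymbol\rho_j\|^2$. Add their normalized residuals as atoms.
> 3. For each $i$, choose a new atom $\boldsymbol d$ maximizing $|\langle\boldsymbol\rho_i,\boldsymbol d\rangle|$ and give it the coefficient $\langle\boldsymbol\rho_i,\boldsymbol d\rangle$.

**Theorem 5.2.** *Let $\mathrm{OPT}$ be the infimum in (1). After $t$ iterations there are at most $tm'$ atoms, and the codes are $t$-sparse with $\|\boldsymbol c_i\|_\infty\le\|\boldsymbol y_i\|$. Moreover,*

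$$\mathbb E\|\boldsymbol Y-\boldsymbol{DC}\|_F^2\le\mathrm{OPT}+\tfrac94L^{4/3}t^{-1/3}\|\boldsymbol Y\|_F^2.$$

**Proof.** See Appendix D.

**Iteration complexity.** One iteration takes $O(npm')$ arithmetic operations. For fixed $s$ and $\delta$, expected additive error $\varepsilon\|\boldsymbol Y\|_F^2$ needs $m^{1+\delta+o(1)}\varepsilon^{-3}$ atoms and sparsity $m^{o(1)}\varepsilon^{-3}$. The parameter $\Lambda$ of [7] does not appear.

### 5.2. Sparse regression

Let $\Sigma$ be a positive definite $m\times m$ covariance matrix. Apply Theorem 4.2 to the columns of $\Sigma^{1/2}$ and multiply the resulting atoms by $\Sigma^{-1/2}$. In the terminology of [13], this is an $(s,L)$-$\ell_1$-representation of size $m'$, whose codes are also $L$-sparse.

In particular, every $s$-sparse predictor has correlation at least $1/L$ with one of $m'$ fixed features. For $s\ge s_0(\varepsilon)$, the covering number in Question 2.2 of [13] is therefore at most $m^{\varepsilon s}$, for every such $\Sigma$, at a correlation that is inverse quasi-polynomial in $s\log m$. We do not give a fast method for finding these features from $\Sigma$.

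## 6. Summary

Cancellation in a sparse dictionary can be removed exactly, at a cost independent of its severity. For a fixed number of atoms or low-dimensional blocks per signal, the new dictionary has nearly linear size. For large unstructured sparsity, its size is an arbitrarily small fixed power of $m^s$. It remains open whether polynomial size is possible for growing unstructured sparsity with $L$ quasi-polynomial in $s\log m$, and whether $L$ can be independent of $m$ at size $m^{1+\delta}$ for fixed $s$.

## Appendix A. Proof of Lemma 3.1

**Choice of partitions.** Put $\phi(\mathcal P)=\sum_e\log|\mathcal P(e)|$, which does not increase under refinement. Choose the refinements to maximize

$$\kappa\sum_j\phi(\mathcal P_j)-\sum_{J\ne\emptyset}\phi(\mathcal P_J).$$

Comparison with the original partitions gives

$$\kappa\sum_{j,e}\log\frac{|\mathcal P_j^0(e)|}{|\mathcal P_j(e)|}\le2^k|E|\log N.$$

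Each element violating (a) contributes more than $2^{k+2}\log N$ to the left side. This proves (a).

For $U\subseteq E$ and $e\in U$, put $\rho_I^U(e)=\log(|\mathcal P_I(e)|/|\mathcal P_I(e)\cap U|)$. Splitting every class of $\mathcal P_I$ by $U$ lowers $\phi$ by an amount between $\sum_{e\in U}\rho_I^U(e)$ and $\sum_{e\in U}(\rho_I^U(e)+1)$. The upper bound uses $b\log(1+a/b)\le a$.

Split all $\mathcal P_j$ with $j\in J$ by $U$. The new $\mathcal P_J$ refines the split of the old one, and no $\mathcal P_I$ becomes coarser. Maximality gives

$$\sum_{e\in U}\rho_J^U(e)\le\kappa\sum_{j\in J}\sum_{e\in U}(\rho_j^U(e)+1). \tag{9}$$

**An entropy inequality.** Write $H$ for Shannon entropy. For $e$ with law $\nu$, define

$$\Delta_I(\nu)=\mathbb E\log|\mathcal P_I(e)|-H(e\mid\mathcal P_I(e))=H(A_I\nu)-H(\nu).$$

Averaging does not decrease entropy, so $\Delta_I$ is nonnegative and nondecreasing in $I$. We claim that

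$$\Delta_{I\cup I'}(\nu)\le4k\kappa\big(\Delta_I(\nu)+\Delta_{I'}(\nu)+\sigma\big). \tag{10}$$

Let $Z=\lfloor\log_2(1/\nu(e))\rfloor$. This nonnegative integer variable has mean at most $\log_2N$. Comparison with a geometric law gives $H(Z)\le1+\log(1+\log_2N)=\sigma-2$.

Write $\rho_I(e)=\rho_I^U(e)$, where $U$ is the level set of $Z$ containing $e$. On each level set, the masses of $\nu$ differ by a factor of at most two. Hence $H(e\mid\mathcal P_I(e),Z)$ lies between $\mathbb E\log|\mathcal P_I(e)\cap U|-\log2$ and $\mathbb E\log|\mathcal P_I(e)\cap U|$. It follows that

$$\mathbb E\rho_I-H(Z)\le\Delta_I(\nu)\le\mathbb E\rho_I+\log2.$$

Applying (9) on each level set gives $\mathbb E\rho_J\le4\kappa\sum_{j\in J}(\mathbb E\rho_j+1)$. Thus $\Delta_J\le4\kappa\sum_{j\in J}(\Delta_j+\sigma)$, and (10) follows by monotonicity.

**Mixing.** Let $W=A_{I_1}\cdots A_{I_q}$ be a product of $h$ $J$-full words. It is block diagonal over $\mathcal P_J$. Fix $x,x'$ in a class $B$ with $W(x,x')>0$.

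Run the Markov chain with these transition matrices from $x_0=x$, and condition on $x_q=x'$. Let $\nu_t$ be the conditional law of $x_t$, and put

$$b_t=\Delta_{I_t}(\nu_{t-1}),\qquad c_t=\Delta_{I_t}(\nu_t),\qquad\xi_t=\Delta_J(\nu_t).$$

The relative entropy of the conditioned path with respect to the original path is $-\log W(x,x')$. The class $\mathcal P_{I_t}(x_t)$ is determined by $x_{t-1}$, so the chain rule gives

$$-\log W(x,x')=\sum_t\Big(\mathbb E\log|\mathcal P_{I_t}(x_t)|-H(x_t\mid x_0,\dots,x_{t-1})\Big)\ge\sum_tc_t. \tag{11}$$

If $I\supseteq I_t$, then $A_I\nu_t=A_I\nu_{t-1}$. Hence

$$\Delta_I(\nu_t)-\Delta_I(\nu_{t-1})=H(\nu_{t-1})-H(\nu_t)=c_t-b_t. \tag{12}$$

Since $\xi_0=\xi_q=\log|B|$, we get $\sum b_t=\sum c_t$. By (11), we may assume that this sum is at most $\log|B|$.

Consider one full word, and let $\beta$ be the sum of $b_t+c_t$ over its steps. Follow $\Delta_I(\nu_t)$ along the word, where $I$ is the union of the sets read so far. It starts at zero. When $I$ does not grow, it increases by at most $c_t$, by (12). When $I$ grows, which happens at most $k$ times, (10) and (12) turn a value $z$ into at most $4k\kappa(z+b_t+c_t+\sigma)$. Therefore

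$$\xi_t\le\Gamma(\beta+\sigma) \tag{13}$$

at the end of the word. Reading the word backwards exchanges $b_t$ and $c_t$, and gives (13) at its start.

For $0\le i\le\ell$, let $\beta_i$ be the sum of $b_t+c_t$ over words $i+1,\dots,h-i$. Then $\beta_0\le2\log|B|$. Suppose these words start at time $t$ and end at time $t'$. By (12), the steps outside them contribute at least $(\xi_0-\xi_t)+(\xi_q-\xi_{t'})$ to $\beta_0$. For $i<\ell$, applying (13) to the first and last of these words gives

$$\beta_i\le\xi_t+\xi_{t'}\le\Gamma(\beta_i-\beta_{i+1}+2\sigma).$$

Thus $\beta_{i+1}\le(1-1/\Gamma)\beta_i+2\sigma$, and so $\beta_\ell\le2e^{-\ell/\Gamma}\log N+2\Gamma\sigma$.

By (13), $\xi_t\le\log R$ at the end of the middle word. Then (12) shows that the sum in (11) is at least $\xi_q-\xi_t\ge\log(|B|/R)$. Hence $W(x,x')\le R/|B|$. ∎

## Appendix B. Proof of Lemma 3.2

We first show that, for any $\omega$, the diagonal bounds in (6) imply the other two bounds. We then choose $\omega$.

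**Formal expansion.** Introduce noncommuting variables $z_I$ for nonempty $I\subseteq[k]$. Put $q_\emptyset=1$ and, following (5),

$$q_J=\big(q_{J\setminus a_1}\cdots q_{J\setminus a_t}\,q_{J\setminus a_t}\cdots q_{J\setminus a_1}\big)^{2h}-z_J.$$

Let $\mathrm{ev}_I$ substitute $F_{I'}$ for $z_{I'}$ when $I'\subseteq I$, and zero otherwise. Then

$$\mathrm{ev}_I(q_J)=Q_{I\cap J}. \tag{14}$$

We prove this by induction on $|J|$. If $J\subseteq I$, it is (5). Otherwise $z_J$ evaluates to zero, and the factors evaluate to $Q_{(I\cap J)\setminus a}$. At least one of them is $Q_{I\cap J}$, which absorbs all the others.

Give $z_I$ the weight $u_{|I|}/2$. The weight of a monomial is the product of the weights of its letters. The weight of a polynomial is the sum of the weights of its monomials times the absolute values of their coefficients. For a matrix of polynomials, sum over the entries.

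Weight is subadditive and submultiplicative. By induction $q_J$ has weight at most $u_{|J|}$, since $u_{t-1}^{4kh}+u_t/2\le u_t$.

Assume the diagonal bounds in (6). Positive semidefiniteness gives, entrywise,

$$|F_I|\le(u_{|I|}/2)A_I. \tag{15}$$

Together with (14), this proves $\|Q_J\|_{\infty\to\infty}\le u_{|J|}$.

**The trace bound.** For $|J|=1$ the trace on each class is $r$, which satisfies (6). Let $|J|=t\ge2$ and $u=u_{t-1}$. For $a\in J$, define an operator $K_a$ on tuples $y=(y_b)_{b\in J}$ of vectors in $\mathbb R^X$ by

$$(K_ay)_b=(Q_{J\setminus\{a,b\}}-Q_{J\setminus b})\,y_b\quad(b\ne a),\qquad(K_ay)_a=-P_{J\setminus a}\sum_{b\ne a}(K_ay)_b.$$

Its range lies in $\mathcal Y=\bigoplus_bS_{J\setminus b}$. For $y\in\mathcal Y$ and $b\neq a$, we have $(K_ay)_b=y_b-P_{J\setminus\{a,b\}}y_b$. The projector $Q_{J\setminus a}$ annihilates both $S_{J\setminus\{a,b\}}$ and $y_a$. Hence

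$$\sum_b(K_ay)_b=Q_{J\setminus a}\sum_by_b\qquad(y\in\mathcal Y).$$

Put $K=K_{a_1}\cdots K_{a_t}K_{a_t}\cdots K_{a_1}$. Summation maps $\mathcal Y$ onto $S_J$ and intertwines $K$ with $T_J$. This holds separately on each class $B$ of $\mathcal P_J$.

Consequently, on $B$, the eigenvalues of $T_J$ restricted to $S_J$ occur, with multiplicity, among those of $K$. This step uses only surjectivity, which is why conditioning plays no role. Schur's inequality $\sum_i|\lambda_i(G)|^2\le\|G\|_F^2$ now gives

$$\operatorname{tr}(F_J|_B)\le\|K^h|_B\|_F^2. \tag{16}$$

Regard $K_a$ as a matrix of polynomials by replacing $Q_I$ with $q_I$ and $P_I$ with $1-q_I$. Its weight is at most $k(2u+4u^2)\le u^3$. If $a\notin I$, then (14) gives $\mathrm{ev}_I(K_a)=0$. Thus $\mathrm{ev}_I(K)=0$ for every $I\subsetneq J$, and

$$\mathrm{ev}_J(K)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,\mathrm{ev}_I(K).$$

By inclusion–exclusion, the right side keeps exactly the monomials whose indices have union $J$. So the operator $K$ has an expansion in such monomials, of total weight at most $u^{6k}$.

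By (15) and Lemma 3.1(b), a product of $h$ such monomials is bounded entrywise in absolute value by its weight times $RA_J$. Since $\|A_J|_B\|_F=1$, we get $\|K^h|_B\|_F\le Ru^{6kh}$. By (16),

$$\operatorname{tr}(F_J|_B)\le R^2u^{12kh}\le\frac{u_t}{2^{k+3}f}.$$

**Choice of weights.** Define the continuous functions

$$\psi_e(\omega)=\max_{J\ne\emptyset}\ \max_{x\text{ above }e}\ \frac{2|\mathcal P_J(x)|\,F_J(x,x)}{u_{|J|}}.$$

Replace each $\omega_e$ by $\omega_e+1-\psi_e(\omega)$, clipped to $[0,1]$. By Brouwer's theorem, this map has a fixed point. At that point, $\psi_e>1$ implies $\omega_e=0$, and $\psi_e<1$ implies $\omega_e=1$.

We claim that $\psi_e\le1$ for every $e$. Suppose that $J$ and $x$ witness $\psi_e>1$, so that $\omega_e=0$. If $x=(e,0)$, or if $x=(e,(j,\tau))$ with $j\notin J$, then every vector of $S_J$ vanishes at $x$. This forces $F_J(x,x)=0$, a contradiction.

So $x=(e,(j,\tau))$ with $j\in J$. Let $U=\mathcal P_j(e)\subseteq E$. Permuting the coordinates $(e',(j,\tau))$ with $e'\in U$ fixes every spanning vector. Hence $F_J$ has the same diagonal entry at all of them. They lie in one class of $\mathcal P_J$, so $\psi_{e'}>1$ and $\omega_{e'}=0$ throughout $U$.

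The coordinate subspace on these points now contains $v=v_{j,U,\tau}$ and is orthogonal to all other spanning vectors. On it, $P_I$ is the projector onto $v$ when $j\in I$, and zero otherwise. If $|J|\ge2$, then $T_J=Q_J$ there, so $F_J(x,x)=0$. If $J=\{j\}$, then $F_J(x,x)=1/|U|$, and the ratio defining $\psi_e$ is $2f/u_1\le1$. Both cases are contradictions.

The diagonal bounds therefore hold, and so does all of (6). Finally, $\omega_e<1$ requires $\psi_e=1$, that is, equality in some diagonal bound above $e$. By the trace bound, equality holds at no more than $|B|/(2^{k+2}f)$ points of each class $B$. Summing over classes and over $J$ gives at most $|E|/4$ such elements. ∎

## Appendix C. Proof of Proposition 4.3

Let $b=\lfloor\sqrt{\log m}\rfloor$, and let $d$ be the largest integer with $(3d)^{2b+2}<m/4$. Build a hypergraph on $[m]$ by repeatedly adding a triple of vertices that have degree less than $d$ and pairwise distance greater than $2b+2$.

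A ball of radius $2b+2$ has fewer than $m/4$ vertices. So the process continues until at least half of the vertices have degree $d$. The result has at least $md/6$ edges and no Berge cycle of length at most $2b+2$.

Let $\boldsymbol c_e$ be the indicator vector of an edge $e$. Take as unit ball the symmetric convex hull of all $\boldsymbol c_e$ and of $2^{-b}$ times the coordinate vectors.

For each $e$, define $\boldsymbol x_e$ to be $(-1/2)^t$ on vertices at distance $t\le b$ from $e$, and zero elsewhere. Any other edge at distance $t\le b$ has one vertex at distance $t$ and two at distance $t+1$, since otherwise there is a short cycle. Hence

$$\langle\boldsymbol x_e,\boldsymbol c_e\rangle=3,\qquad|\langle\boldsymbol x_e,\boldsymbol c_{e'}\rangle|\le2^{-b}\quad(e'\ne e).$$

Write each atom $\boldsymbol a$ as a symmetric convex combination of the generators, with coefficient $\lambda_e(\boldsymbol a)$ on $\boldsymbol c_e$. Then $|\langle\boldsymbol x_e,\boldsymbol a\rangle|\le3|\lambda_e(\boldsymbol a)|+2^{-b}$.

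Suppose $L\le2^b$. Testing the code of $\boldsymbol c_e$ against $\boldsymbol x_e$ shows that some atom has $|\lambda_e(\boldsymbol a)|\ge1/(2L)$. Each atom does this for at most $2L$ edges, so $Lm'/m\ge d/12$. If instead $L>2^b$, then $Lm'/m>2^b$, because the atoms span $\mathbb R^m$. Both bounds are $\exp(\Omega(\sqrt{\log m}))$. ∎

## Appendix D. Proof of Theorem 5.2

Normalize $\|\boldsymbol Y\|_F=1$. Let $\boldsymbol R_t$ be the residual matrix after iteration $t$, and put $\gamma=1/t$. Step 1 produces $\boldsymbol\rho=(1-\gamma)\boldsymbol R_{t-1}+\gamma\boldsymbol Y$, and step 3 does not increase any column norm. By induction $\|\boldsymbol\rho_i\|\le\|\boldsymbol y_i\|$, which proves the coefficient bound. The counts of atoms and nonzeros are immediate.

Let $\boldsymbol Y^*$ be any feasible product in (1). As in Corollary 5.1, we may assume $\|\boldsymbol y_i^*\|\le\|\boldsymbol y_i\|$. Fix a dictionary of at most $m'$ atoms that $L$-stabilizes its columns.

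Condition on the earlier iterations. Assign each $i$ to an atom $\boldsymbol a$ of this dictionary that maximizes $|\langle\boldsymbol\rho_i,\boldsymbol a\rangle|$. For the resulting clusters $G_a$, put

$$\mu_a=\sum_{i\in G_a}\|\boldsymbol\rho_i\|^2,\qquad g_a=\sum_{i\in G_a}\langle\boldsymbol\rho_i,\boldsymbol a\rangle^2,\qquad\mu=\sum_a\mu_a\le1,\qquad g=\sum_ag_a.$$

The $\ell_1$ bound and Cauchy–Schwarz give $\langle\boldsymbol\rho,\boldsymbol Y^*\rangle\le L\sqrt g$. We also have

$$\|\boldsymbol\rho\|_F^2=\big\langle\boldsymbol\rho,(1-\gamma)\boldsymbol R_{t-1}+\gamma(\boldsymbol Y-\boldsymbol Y^*)\big\rangle+\gamma\langle\boldsymbol\rho,\boldsymbol Y^*\rangle.$$

Using $2\langle A,B\rangle\le\|A\|_F^2+\|B\|_F^2$ and convexity, we obtain

$$\|\boldsymbol\rho\|_F^2\le(1-\gamma)\|\boldsymbol R_{t-1}\|_F^2+\gamma\|\boldsymbol Y-\boldsymbol Y^*\|_F^2+2\gamma L\sqrt g. \tag{17}$$

A cluster with $\mu_a>0$ is sampled with probability at least $1-e^{-m'\mu_a/\mu}\ge\mu_a/(\mu_a+\mu/m')$. Given this event, its first sampled residual lowers the squared error of the cluster, in expectation, by

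$$\frac1{\mu_a}\sum_{i,j\in G_a}\langle\boldsymbol\rho_i,\boldsymbol\rho_j\rangle^2=\frac1{\mu_a}\Big\|\sum_{i\in G_a}\boldsymbol\rho_i\boldsymbol\rho_i^\top\Big\|_F^2\ge\frac{g_a^2}{\mu_a}.$$

Step 3 does at least as well. Its expected total gain is therefore at least

$$\sum_a\frac{g_a^2}{\mu_a+\mu/m'}\ge\frac{g^2}{2\mu}\ge\frac{g^2}2.$$

If $\mu=0$, then $g=0$ and the final bound is trivial.

Put $\epsilon_t=\mathbb E\|\boldsymbol R_t\|_F^2-\|\boldsymbol Y-\boldsymbol Y^*\|_F^2$. Since $2\gamma L\sqrt g-g^2/2\le\frac32(\gamma L)^{4/3}$, inequality (17) gives

$$t\epsilon_t\le(t-1)\epsilon_{t-1}+\tfrac32L^{4/3}t^{-1/3}.$$

Summing yields $\epsilon_t\le\frac94L^{4/3}t^{-1/3}$. Taking the infimum over $\boldsymbol Y^*$ completes the proof. ∎
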